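\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title[Random quantum correlations of sublinear rank]{Random quantum correlations of sublinear rank: a staircase from $\pi/2$ to Grothendieck's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random correlation matrix on the border of the quantum set is known to be typically non-classical when it comes from a bi-orthogonally invariant matrix with flat spectrum. We ask how non-classical it becomes when its rank is lowered. For an $n\times n$ bi-orthogonally invariant matrix with about $n^\theta$ non-zero singular values, all of the same order, we identify the limit of the ratio between the classical and quantum norms, for every $0<\theta<1$ other than $1/3,1/5,1/7,\ldots$ The limit is constant between these exponents. It equals $\pi/2$ for $\theta>1/3$, jumps at $1/3$, and tends to Grothendieck's constant as $\theta\to0$. It is also the asymptotically optimal constant in Grothendieck's inequality for quantum correlations with entries bounded by $n^{-\theta/2}$. When both observers use the same $n$ random directions in dimension $n^\theta$, the value $\pi/2$ is replaced by the Davie--Reeds constant $1.6769\ldots$ For mixtures of this last correlation with the identity matrix, we find the exact non-locality threshold at the same values of $\theta$, and prove that it jumps at every one of the exponents $1/3,1/5,1/7,\ldots$
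\end{abstract}

\maketitle

\section{Introduction}

Two distant observers who measure an entangled state can obtain correlations that no local hidden variable model reproduces \cite{Bell}. Suppose that each of them has $n$ measurements with outcomes $\pm1$, and record the expected products of their outcomes in an $n\times n$ matrix. By Tsirelson's theorem \cite{Tsi}, the set $\cQ$ of \emph{quantum} correlation matrices consists of the matrices $(\langle u_i,v_j\rangle)$, where the $u_i,v_j$ are unit vectors in a real Hilbert space. The set $\cC$ of \emph{classical} ones is the convex hull of the matrices $xy^t$ with $x,y\in\{\pm1\}^n$. Grothendieck's constant $K_G$ is the least number such that $\cQ\subset K_G\,\cC$ for all $n$. It measures the largest possible amount of non-locality in this scenario.

The typical amount is less well understood. Random Bell inequalities were studied in \cite{Amb}. In \cite{GJPV}, the vectors $u_i,v_j$ were drawn uniformly in the sphere of $\R^m$, and the resulting correlation was shown to be typically non-classical when $m/n$ is small. Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV} then treated all \emph{bi-orthogonally invariant} matrices with flat spectrum. Invariance means here that $T$ and $O_1TO_2$ have the same law for all orthogonal $O_1,O_2$. They proved that such a matrix, rescaled to the border of $\cQ$, typically lies outside $\cC$ by a factor at least $\sqrt{16/15}-o(1)\approx1.03$.

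This is far below $K_G\approx1.78$, and it raises the question of this paper: \emph{how non-classical can a bi-orthogonally invariant random correlation be, and which feature of its spectrum decides?} We show that such correlations can be asymptotically extremal. For matrices of sublinear rank with comparable non-zero singular values, and away from a sequence of critical scales, all that matters is the number of odd powers of the rank which are smaller than $n$.

\subsection{Overview of the main results}

Write $\gamma_2(\cdot)$ and $\|\cdot\|_\pi$ for the norms with unit balls $\cQ$ and $\cC$, called the quantum and classical norms. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt and operator norms. Unless stated otherwise, limits are taken as $n\to\infty$. We write $a\ll b$ for $a=o(b)$, and ``with high probability'' for ``with probability $1-o(1)$''.

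Throughout, $D$ is an odd positive integer which does not depend on $n$. Let $\Pi_\ell$ be the projection onto the Hermite polynomials of degree $\ell$, for the standard Gaussian measure on $\R^k$. Define $\kappa_D$ by
\begin{equation}\label{eq:kappa}
\frac1{\kappa_D}=\min_{c_3,c_5,\ldots,c_D\in\R}\ \sup_{k\geq1}\ \big\|\Pi_1+c_3\Pi_3+c_5\Pi_5+\cdots+c_D\Pi_D\big\|_{L^\infty\to L^1}.
\end{equation}

\begin{theorem}\label{th:main}
Let $T$ be an $n\times n$ bi-orthogonally invariant random matrix. Let $s=s(n)\gg\log n$ and $m=m(n)$ be such that, with high probability,
\[ T\neq0,\qquad \|T\|_1\geq s\|T\|_\infty,\qquad \rank T\leq m. \]
Then the following hold with high probability.
\begin{enumerate}
\item[(i)] If $m\ll n^{1/D}$, then $\|T\|_\pi\geq(\kappa_D-o(1))\,\gamma_2(T)$.
\item[(ii)] If $s\gg n^{1/(D+2)}$, then $\|T\|_\pi\leq(\kappa_D+o(1))\,\gamma_2(T)$.
\item[(iii)] If $m=n^{o(1)}$, then $\|T\|_\pi=(K_G-o(1))\,\gamma_2(T)$.
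\end{enumerate}
Moreover, $\pi/2=\kappa_1<\kappa_3\leq\kappa_5\leq\cdots\leq K_G$, and $K_G-\kappa_D=O(\log D/D)$ as $D\to\infty$.
\end{theorem}

If the non-zero singular values are comparable, one can take $s$ and $m$ of the same order. The ratio of the two norms then converges to $\kappa_D$ on the whole range $n^{1/(D+2)}\ll m\ll n^{1/D}$, whatever the shape of the spectrum. The flatness assumption of \cite{GLPV} says that $s$ is of order $n$, so in that setting the ratio is at most $\pi/2+o(1)$. The jump at $n^{1/3}$ is also the point where the Bell inequality given by the reduced singular value decomposition stops being optimal (Corollary \ref{cor:svd}).

Recent computer-assisted results give numerical values to these steps. The main inequality of \cite{Saha} says that $\kappa_3\geq6\pi/11>1.713$, that of \cite{HJM} says that $\kappa_{21}\geq1.773$, and $K_G<1.7799$ by \cite{Peng}. So for $m\ll n^{1/21}$, the matrices of Theorem \ref{th:main} are already within $0.4\%$ of the largest possible ratio. Our proofs do not use these three results.

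The same constants govern the model of \cite{GJPV}. They also show that random correlations are asymptotically the most non-classical ones among those with equally small entries.

\begin{theorem}\label{th:vectors}
\begin{enumerate}
\item[(i)] Let $\tau=(\langle u_i,v_j\rangle)_{i,j=1}^n$, with $u_i,v_j$ independent and uniform in $S^{m-1}$. If $n^{1/(D+2)}\ll m\ll n^{1/D}$, then $\|\tau\|_\pi\to\kappa_D$ in probability. If $m\to\infty$ and $m=n^{o(1)}$, then $\|\tau\|_\pi\to K_G$ in probability.
\item[(ii)] For $1/(D+2)<\theta<1/D$,
\[ \max\big\{\|\tau\|_\pi : \tau\in\cQ,\ |\tau_{i,j}|\leq n^{-\theta/2}\text{ for all }i,j\big\}\longrightarrow\kappa_D. \]
\end{enumerate}
\end{theorem}

Finally, let both observers use the same independent uniform directions $u_1,\ldots,u_n\in S^{m-1}$. For $0\leq\eta\leq1$, set
\[ \tau_\eta=\eta\,(\langle u_i,u_j\rangle)_{i,j=1}^n+(1-\eta)I. \]
This matrix lies on the border of $\cQ$. The parameter $1-\eta$ is an amount of noise which preserves perfect agreement on equal settings. For a standard Gaussian variable $\xi$, define
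\begin{equation}\label{eq:eta}
\sqrt{\eta_D}=\min\big\{\E|P(\xi)| : P\in\R[x],\ \deg P\leq D,\ \E\,\xi P(\xi)=1\big\}.
\end{equation}

\begin{theorem}\label{th:same}
\begin{enumerate}
\item[(i)] If $n^{1/3}\ll m\ll n$, then $\|\tau_1\|_\pi$ converges in probability to the Davie--Reeds constant $K_{DR}=1.6769\ldots$
\item[(ii)] Let $(n\log n)^{1/(D+2)}\ll m\ll n^{1/D}$ and fix $\eta$. With high probability, $\tau_\eta$ is classical if $\eta<\eta_D$, and non-classical if $\eta>\eta_D$.
\item[(iii)] We have $2/\pi=\eta_1>\eta_3>\eta_5>\cdots$, and $\eta_D\sim1/(2D)$ as $D\to\infty$.
\end{enumerate}
\end{theorem}

Thus two historical lower bounds on $K_G$, namely Grothendieck's $\pi/2$ and the bound of Davie \cite{Dav} and Reeds \cite{Ree}, are the exact limiting classical norms of two simple random matrices. In Theorem \ref{th:same}(ii), every step is a true jump. In Theorem \ref{th:main} we prove this only for the first step, and we do not know whether $\kappa_D<\kappa_{D+2}$ for $D\geq3$. We also do not determine the limits at the critical scales $m\asymp n^{1/D}$.

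Several ingredients come from earlier work. Combinations of Hermite projections underlie the lower bounds in \cite{Dav,Ree,JM,Saha,HJM}. Their convergence to $K_G$, and their duality with Gaussian rounding, are due to Raghavendra and Steurer \cite{RS} (see also \cite{NR}). That sufficiently dense sets of directions approach $K_G$ follows from a standard discretization, and random points on the sphere were used for integrality gaps in \cite{FS}. Our sampling lemma is a variant of the empirical approximation of zonoids \cite{BLM}. The local model in Theorem \ref{th:same}(ii) starts from the rounding method of \cite{FL}, and a related Gaussian problem without degree restriction is studied in \cite{KO}. The principle that $n$ points in dimension $m$ only detect polynomials of degree below $\log n/\log m$ is known in kernel regression \cite{GMMM}. What is new here, to our knowledge, is that sampled Bell inequalities and local models meet exactly on each of the ranges above, with the resulting limits and thresholds.

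\subsection{Tensor norms and Gaussian strategies}

We write $|\cdot|$ for the Euclidean norm and $\langle A,T\rangle=\Tr(A^tT)$. The norm $\|\cdot\|_\pi$ is the projective norm on $\ell_\infty^n\otimes\ell_\infty^n$, and its dual is
\[ \|A\|_\epsilon=\max\{x^tAy : x,y\in\{\pm1\}^n\}. \]
The norm $\gamma_2(T)$ is the infimum of $\max_i|u_i|\max_j|v_j|$ over all factorizations $T_{i,j}=\langle u_i,v_j\rangle$. Every $n\times n$ matrix $T$ satisfies
\begin{gather}
\|T\|_1/n\leq\gamma_2(T)\leq\|T\|_\pi\leq K_G\,\gamma_2(T),\label{eq:basic}\\
\|T\|_\pi\leq\sqrt2\,\max_i\Big(\sum_jT_{i,j}^2\Big)^{1/2}.\label{eq:rows}
\end{gather}
The first inequality in \eqref{eq:basic} is \cite[Proposition 2.2]{GLPV}. Inequality \eqref{eq:rows} is a form of Khintchine's inequality \cite[Lemma 3.3]{GJPV}. We write $T^{\circ\ell}$ for entrywise powers. Taking tensor powers of the vectors shows that they preserve $\cQ$.

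A \emph{strategy} is a pair of odd measurable functions $f,g:\R^k\to[-1,1]$, with $k$ arbitrary. Inner products and norms of functions refer to the Gaussian space $L^2$. Set
\[ b_\ell=\langle\Pi_\ell f,\Pi_\ell g\rangle,\qquad b_*=\langle f,g\rangle. \]
Then $b_\ell=0$ for even $\ell$, and $\sum_\ell|b_\ell|\leq1$. Let $\cS_D$ be the closed convex hull of the vectors $(b_1,b_3,\ldots,b_D;b_*)$ of all strategies. It is compact and symmetric. For $c=(c_1,c_3,\ldots,c_D;c_*)$, let
\[ \omega(c)=\max_{b\in\cS_D}\langle c,b\rangle. \]
If $\omega(c)=0$, then $\sum c_\ell\Pi_\ell+c_*I$ vanishes on odd functions, so $c=0$. Hence $\omega$ is a norm. Projections of odd degree only see the odd part of a function, so \eqref{eq:kappa} is equivalent to the first formula below. The second one is a definition:
\begin{equation}\label{eq:dual}
\begin{aligned}
\kappa_D&=\max\{c_1 : \omega(c)\leq1,\ c_*=0\},\\
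\lambda_D(\eta)&=\max\{\eta c_1+c_* : \omega(c)\leq1\}.
\end{aligned}
\end{equation}
By the separation theorem, there is a real number $t$ such that
\begin{equation}\label{eq:primal}
(1/\kappa_D,0,\ldots,0;t)\in\cS_D,\qquad\text{and}\qquad \frac{(\eta,0,\ldots,0;1)}{\lambda_D(\eta)}\in\cS_D.
\end{equation}
Bell inequalities will come from \eqref{eq:dual}, and local models from \eqref{eq:primal}.

\subsection{Three probabilistic lemmas}

The letter $C$ denotes constants which may depend on $D$. The first lemma is \cite[Lemma 1.2]{GLPV}. The second is L\'evy's lemma \cite[Chapter 5]{Ver} combined with a union bound.

\begin{lemma}\label{lem:svd}
A bi-orthogonally invariant matrix has the law of $U\Sigma V^t$, where $\Sigma$ is the diagonal matrix of its singular values in decreasing order, $U,V$ are Haar orthogonal matrices, and $U,\Sigma,V$ are independent.
\end{lemma}

We will always condition on $\Sigma$. All estimates will be uniform over those $\Sigma$ which satisfy the hypotheses.

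\begin{lemma}\label{lem:levy}
Let $\psi_1,\ldots,\psi_n$ be uniform in $S^{n-1}$, not necessarily independent, and let $h$ be $L$-Lipschitz on $S^{n-1}$. With probability at least $1-1/n$,
\[ \max_ih(\psi_i)\leq\E h(\psi_1)+CL\sqrt{\log n/n}. \]
\end{lemma}

\begin{lemma}\label{lem:rows}
Let $Y$ be an $n\times n$ random matrix whose entries are independent within each row and satisfy $\E Y_{i,j}^4\leq\sigma^4$. Then $\E\max_i\sum_jY_{i,j}^2\leq2n\sigma^2$.
\end{lemma}

\begin{proof}
The sum $S_i=\sum_jY_{i,j}^2$ has mean at most $n\sigma^2$ and variance at most $n\sigma^4$. Thus $\E\max_i|S_i-\E S_i|\leq(\sum_i\operatorname{Var}S_i)^{1/2}\leq n\sigma^2$.
\end{proof}

\section{Quantum norm of a random matrix of low rank}

The argument of \cite[Section 2]{GLPV} computes the quantum norm under a much weaker assumption than flatness. We repeat it, and add a bound on the rows.

\begin{proposition}\label{prop:quantum}
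Let $T$ be bi-orthogonally invariant, and assume that with high probability $T\neq0$ and $\|T\|_1\geq s\|T\|_\infty$, where $s\gg\log n$. Set $\tau=T/\gamma_2(T)$. With high probability,
\[ \gamma_2(T)=(1+o(1))\frac{\|T\|_1}n\qquad\text{and}\qquad\max_i\sum_j|\tau_{i,j}|^{2D+4}\leq\frac{Cn}{s^{D+2}}. \]
\end{proposition}

\begin{proof}
Write $T=U\Sigma V^t$ and normalize so that $\|\Sigma\|_1=n$. Then $\|\Sigma\|_\infty\leq n/s$ and $\|\Sigma\|_2^2\leq n^2/s$. Let $\psi_i$ be the rows of $U$. For a fixed matrix $S$, the function $\psi\mapsto|S\psi|$ is $\|S\|_\infty$-Lipschitz, with mean at most $\|S\|_2/\sqrt n$. Lemma \ref{lem:levy} therefore gives, with high probability,
\[ \max_i|\Sigma^{1/2}\psi_i|\leq1+C\sqrt{\frac{\log n}s},\qquad \max_i|\Sigma\psi_i|\leq\sqrt{\frac ns}\left(1+C\sqrt{\frac{\log n}s}\right). \]
The first bound also holds for the rows of $V$. The factorization $T=(U\Sigma^{1/2})(V\Sigma^{1/2})^t$ and \eqref{eq:basic} give $1\leq\gamma_2(T)\leq1+o(1)$.

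The $i$-th row of $T$ is $V\Sigma\psi_i=|\Sigma\psi_i|\varphi_i$, with $\varphi_i$ uniform in $S^{n-1}$. Let $p=2D+4$. The $\ell_p$ norm is $1$-Lipschitz, and its mean on the sphere is at most $Cn^{1/p-1/2}$. By Lemma \ref{lem:levy}, all the $\varphi_i$ have $\ell_p$ norm at most $Cn^{1/p-1/2}$ with high probability. Hence $\sum_j|T_{i,j}|^p\leq Cns^{-p/2}$ for all $i$, and $|\tau_{i,j}|\leq|T_{i,j}|$.
\end{proof}

\section{Classical norm of a random matrix of low rank}

\subsection{Upper bound for correlations with small entries}

The statements of this subsection are deterministic.

\begin{lemma}\label{lem:round}
Let $\tau_{i,j}=\langle u_i,v_j\rangle$ for unit vectors $u_i,v_j$, and let $b\in\cS_D$. There is $M\in\cC$ such that
\[ \Big|M_{i,j}-\sum_{\ell\leq D}b_\ell\tau_{i,j}^\ell\Big|\leq|\tau_{i,j}|^{D+2}\quad\text{for all }i,j, \]
and $M_{i,j}=b_*$ whenever $u_i=v_j$.
\end{lemma}

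\begin{proof}
The set of vectors $b$ for which such an $M$ exists is convex, and it is closed because $\cC$ is compact. So we may assume that $b$ comes from a strategy $(f,g)$ on $\R^k$. Let $\Gamma$ be a standard Gaussian matrix mapping the span of the $u_i,v_j$ to $\R^k$. The matrix $M_{i,j}=\E f(\Gamma u_i)g(\Gamma v_j)$ is classical. By Mehler's formula,
\begin{equation}\label{eq:mehler}
M=\sum_{\ell\text{ odd}}b_\ell\,\tau^{\circ\ell}.
\end{equation}
Both claims follow, since $\sum|b_\ell|\leq1$ and $\sum b_\ell=b_*$.
\end{proof}

For $f=g=\sign$, formula \eqref{eq:mehler} is Grothendieck's identity. It says that $\frac2\pi\arcsin$, applied entrywise, maps $\cQ$ into $\cC$.

\begin{proposition}\label{prop:upper}
For every $\tau\in\cQ$,
\[ \|\tau\|_\pi\leq\kappa_D\left(1+\sqrt2\,\max_i\Big(\sum_j|\tau_{i,j}|^{2D+4}\Big)^{1/2}\right). \]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:round} to the first vector in \eqref{eq:primal}. We get $\tau/\kappa_D=M+R$, with $M\in\cC$ and $|R_{i,j}|\leq|\tau_{i,j}|^{D+2}$. Now bound $\|R\|_\pi$ by \eqref{eq:rows}.
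\end{proof}

\subsection{Injective norm of a sampled Hermite kernel}\label{sec:sample}

Let $\Phi:\R^m\to\R^N$ list the orthonormal product Hermite polynomials of odd degree at most $D$, so that $N\leq(m+1)^D$. Let $\xi,\xi_1,\ldots,\xi_n$ be independent standard Gaussian vectors in $\R^m$. We denote by $G$ the $n\times m$ matrix with rows $\xi_i$, and by $F$ the $n\times N$ matrix with rows $\Phi(\xi_i)$. Primes denote independent copies. Set
\[ Z=\big\{(\E f\Phi,\ \E g\Phi,\ \E fg) : f,g:\R^m\to\{\pm1\}\text{ odd almost everywhere}\big\}\subset\R^{2N+1}. \]
The next lemma says that, when $N\ll n$, every choice of signs on the sample has nearly the same low-degree moments as some strategy.

\begin{lemma}\label{lem:sample}
Let $\delta$ be the largest distance from $\frac1n(F^tx,F^ty,\langle x,y\rangle)$ to $Z$, over all $x,y\in\{\pm1\}^n$. Then $\E\delta\leq8\sqrt{N/n}$.
\end{lemma}

\begin{proof}
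A pair of odd sign functions is the same thing as a partition of a half-space into four sets. So $Z$ is compact and convex, by Lyapunov's convexity theorem for partitions of an atomless space \cite{DWW}. For $z=(p,q,t)\in\R^N\times\R^N\times\R$, let
\[ \phi_z(\xi)=\max_{\alpha,\beta=\pm1}\big(\alpha\langle p,\Phi(\xi)\rangle+\beta\langle q,\Phi(\xi)\rangle+\alpha\beta t\big). \]
Since $\Phi$ is odd, the maximizers can be chosen as odd functions of $\xi$. Hence the support function of $Z$ is $z\mapsto\E\phi_z(\xi)$, and
\[ \delta=\sup_{|z|\leq1}\Big(\frac1n\sum_i\phi_z(\xi_i)-\E\phi_z(\xi)\Big). \]
Let $\zeta_i,\zeta_i',\zeta_i''$ be independent standard Gaussian variables. Gaussian symmetrization gives
\[ \E\delta\leq\frac{\sqrt{2\pi}}n\,\E\sup_{|z|\leq1}\sum_i\zeta_i\phi_z(\xi_i). \]
Now $\phi_z(\xi)$ is a $\sqrt3$-Lipschitz function of $(\langle p,\Phi(\xi)\rangle,\langle q,\Phi(\xi)\rangle,t)$. The Sudakov--Fernique inequality \cite[Chapter 7]{Ver}, applied conditionally on the $\xi_i$, bounds the last expectation by
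\[ \sqrt3\,\E\Big|\sum_i\big(\zeta_i\Phi(\xi_i),\zeta_i'\Phi(\xi_i),\zeta_i''\big)\Big|\leq\sqrt{3n(2N+1)}\leq3\sqrt{nN}. \]
We conclude since $3\sqrt{2\pi}<8$.
\end{proof}

Given a vector $c$, let $\Lambda$ be the $N\times N$ diagonal matrix with entry $c_\ell$ at each polynomial of degree $\ell$. Our Bell functionals are
\begin{equation}\label{eq:bell}
A=\frac1{n^2}F\Lambda F'^{\,t}\qquad\text{and}\qquad \widetilde A=\frac1{n^2}F\Lambda F^t+\frac{c_*}nI.
\end{equation}

\begin{proposition}\label{prop:bell}
Fix $c$ and let $m\ll n^{1/D}$. With high probability, $\|\widetilde A\|_\epsilon\leq\omega(c)+o(1)$. If $c_*=0$, the same bound holds for $\|A\|_\epsilon$.
\end{proposition}

\begin{proof}
For a strategy $(f,g)$ on $\R^m$, we have $\langle\E f\Phi,\Lambda\,\E g\Phi\rangle=\sum_{\ell\leq D}c_\ell b_\ell$. The vectors $\E f\Phi$ and $\E g\Phi$ have norm at most $1$, by Bessel's inequality. Given $x,y$, comparison with the nearest point of $Z$ yields
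\[ x^t\widetilde Ay\leq\omega(c)+\|\Lambda\|_\infty(2\delta+\delta^2)+|c_*|\delta. \]
For $A$, choose $f$ with $|F^tx/n-\E f\Phi|\leq\delta$, and $g$ with $|F'^{\,t}y/n-\E g\Phi|\leq\delta'$. When $c_*=0$, this gives $x^tAy\leq\omega(c)+\|\Lambda\|_\infty(\delta+\delta'+\delta\delta')$. Finally, $\delta,\delta'\to0$ in probability by Lemma \ref{lem:sample}.
\end{proof}

\subsection{Lower bound for a random bi-orthogonally invariant matrix}

It remains to evaluate these functionals on random correlations. Let $J=\E\,\Phi(\xi)\xi^t$. This is the isometric embedding of $\R^m$ onto the coordinates of degree one in $\R^N$, so $J^t\Lambda J=c_1I$.

\begin{lemma}\label{lem:linear}
Assume that $m\ll n^{1/D}$.
\begin{enumerate}
\item[(i)] Let $U=G(G^tG)^{-1/2}$ and $\Delta=F^tU/\sqrt n-J$. For a deterministic probability vector $(p_k)_{k\leq m}$, we have $\sum_kp_k|\Delta e_k|^2\to0$ in probability, at a rate independent of $(p_k)$.
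\item[(ii)] Let $X$ have rows $\xi_i/|\xi_i|$. If $m\to\infty$, then $\|F^tX/n-J/\sqrt m\|_2\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $B=F^tG/n$ is an average of $n$ independent copies of $\Phi(\xi)\xi^t$. By the three-term recurrence, a normalized product Hermite polynomial $h$ of degree $\ell$ satisfies $\E h(\xi)^2|\xi|^2=m+2\ell$. Therefore
\[ \E\|B-J\|_2^2\leq N(m+2D)/n=o(m). \]
Let $W=(G^tG/n)^{-1/2}$. Since $m\ll n$, the standard bounds on Gaussian singular values \cite[Chapter 4]{Ver} provide $\varepsilon_n\to0$ such that the event $\mathcal E=\{\|W-I\|_\infty\leq\varepsilon_n\}$ has high probability. From $\Delta=(B-J)W+J(W-I)$ we get $\E\,\mathbf1_{\mathcal E}\|\Delta\|_2^2=o(m)$.

A permutation of the columns of $G$ preserves its law and the event $\mathcal E$, and permutes the numbers $|\Delta e_k|$. So $\E\,\mathbf1_{\mathcal E}|\Delta e_k|^2$ does not depend on $k$, and it tends to $0$. Markov's inequality concludes.

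(ii) Let $u=\xi/|\xi|$. The matrix $F^tX/n$ is an average of $n$ independent copies of $\Phi(\xi)u^t$, so its expected squared distance to its mean is at most $N/n$. By Bessel's inequality in each column,
\[ \big\|\E\,\Phi(\xi)u^t-J/\sqrt m\big\|_2^2\leq\E\big|u-\xi/\sqrt m\big|^2\leq\E\big(1-|\xi|^2/m\big)^2=2/m.\qedhere \]
\end{proof}

\begin{theorem}\label{th:lower}
Let $T$ be bi-orthogonally invariant, with $\rank T\leq m\ll n^{1/D}$ with high probability. Then, with high probability,
\[ \|T\|_\pi\geq(\kappa_D-o(1))\frac{\|T\|_1}n. \]
\end{theorem}

\begin{proof}
The matrix $U$ of Lemma \ref{lem:linear} has orthonormal columns and a left-invariant law. It is thus distributed as the first $m$ columns of a Haar orthogonal matrix. By Lemma \ref{lem:svd}, we may take $T=\|T\|_1\,U\operatorname{diag}(p)\,U'^{\,t}$ for a fixed probability vector $p$.

By \eqref{eq:dual}, there is $c$ with $c_1=\kappa_D$, $c_*=0$ and $\omega(c)\leq1$. The corresponding functional $A$ satisfies
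\[ \langle A,T\rangle=\frac{\|T\|_1}n\sum_kp_k\big\langle(J+\Delta)e_k,\Lambda(J+\Delta')e_k\big\rangle. \]
By Lemma \ref{lem:linear}(i) and the Cauchy--Schwarz inequality, the sum tends to $c_1$ in probability. Since $\|A\|_\epsilon\leq1+o(1)$ by Proposition \ref{prop:bell}, the result follows by duality.
\end{proof}

\section{Consequences}

\subsection{The ratio between the classical and quantum norms}

We first establish the properties of the constants. The convergence below is a quantitative form of the result of \cite{RS}.

\begin{proposition}\label{prop:kappa}
We have $\pi/2=\kappa_1<\kappa_3\leq\kappa_5\leq\cdots\leq K_G$, and $K_G-\kappa_D=O(\log D/D)$ as $D\to\infty$.
\end{proposition}

\begin{proof}
Monotonicity is clear from \eqref{eq:kappa}. To get $\kappa_D\leq K_G$, apply Theorem \ref{th:lower} and Proposition \ref{prop:quantum} to a uniformly random partial isometry of rank $\lfloor\log^2n\rfloor$.

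Given a strategy, write $\Pi_1f=\|\Pi_1f\|L$, where $L=\langle w,\cdot\rangle$ and $|w|=1$. Then $b_1=\langle f,L\rangle\langle g,L\rangle$. Both factors are at most $\E|L|=\sqrt{2/\pi}$ in absolute value, with equality for $f=g=\sign L$. So $\kappa_1=\pi/2$.

Next, $\sqrt{2/\pi}-\langle f,L\rangle=\E\,|L|\,|f-\sign L|$, and likewise for $g$. Along any sequence of strategies with $b_1\to2/\pi$, both $\|f-\sign L\|$ and $\|g-\sign L\|$ therefore tend to $0$, so that $b_3\to\|\Pi_3\sign\|^2=1/(3\pi)$. If $\kappa_3$ were $\pi/2$, then \eqref{eq:primal} would give a sequence of mixtures of strategies with average $b_1$ tending to $2/\pi$ and average $b_3$ tending to $0$. But $b_1\leq2/\pi$ always, so $b_1\to2/\pi$ in probability under these mixtures. The average of $b_3$ then tends to $1/(3\pi)$, a contradiction.

Finally, let $\tau\in\cQ$ and $0<t<1$. Apply \eqref{eq:mehler} to $t\tau\in\cQ$. Since $\|\tau^{\circ\ell}\|_\pi\leq K_G$, every strategy satisfies
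\[ \Big\|\sum_{\ell\leq D}b_\ell t^\ell\tau^{\circ\ell}\Big\|_\pi\leq1+K_Gt^{D+2}. \]
This extends to all $b\in\cS_D$. Using \eqref{eq:primal} and taking the supremum over $\tau$ and $n$, we get $tK_G\leq\kappa_D(1+K_Gt^{D+2})$. The choice $t=D^{-1/D}$ gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) combines Theorem \ref{th:lower} with Proposition \ref{prop:quantum}. Part (ii) combines Propositions \ref{prop:upper} and \ref{prop:quantum}. In case (iii), part (i) applies for every $D$, and we conclude by Proposition \ref{prop:kappa} and \eqref{eq:basic}.
\end{proof}

The Bell functional used in \cite{GLPV} is the orthogonal polar factor of $T$, and its optimality is left open there. For a matrix of low rank, the natural analogue is the partial isometry $O=UV^t$, where $T=U\Sigma V^t$ is the reduced singular value decomposition.

\begin{corollary}\label{cor:svd}
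In the setting of Theorem \ref{th:main}, assume that $m\ll n$. With high probability,
\[ \frac{\langle O,T\rangle}{\|O\|_\epsilon}=\left(\frac\pi2+o(1)\right)\gamma_2(T). \]
So $O$ is an asymptotically optimal Bell functional for $T$ if $s\gg n^{1/3}$, and it is not if $m\ll n^{1/3}$.
\end{corollary}

\begin{proof}
Since $\langle O,T\rangle=\|T\|_1$, it suffices to show that $\|O\|_\epsilon=(2/\pi+o(1))n$. After conditioning, we may assume that the rank is $m$. With the notation of Lemma \ref{lem:linear} for $D=1$, we have $U^tx=WG^tx/\sqrt n$ and $|G^tx/n|\leq\sqrt{2/\pi}+\delta$ for all sign vectors $x$. The same holds for $V$, which gives the upper bound.

For the lower bound, take $x=\sign(Ue_1)$ and $y=\sign(Ve_1)$ in $x^tOy=\sum_k\langle x,Ue_k\rangle\langle y,Ve_k\rangle$. The first term is $(2/\pi+o(1))n$ by the law of large numbers. For $k\geq2$ we have $\E\langle x,Ue_k\rangle^2\leq n/(n-1)$, and likewise for $V$. So the other terms contribute $O(m)$ in expected absolute value.
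\end{proof}

\subsection{Correlations from independent random unit vectors}

If $u,v$ are independent and uniform in $S^{m-1}$, then $\E|\langle u,v\rangle|^{4D+8}\leq Cm^{-2D-4}$. For fixed $i$, the variables $\langle u_i,v_j\rangle$ are independent by rotation invariance. Lemma \ref{lem:rows} thus gives
\begin{equation}\label{eq:sphere}
\E\max_i\sum_j|\langle u_i,v_j\rangle|^{2D+4}\leq\frac{Cn}{m^{D+2}}.
\end{equation}
The same bound holds for $\E\max_i\sum_{j\neq i}|\langle u_i,u_j\rangle|^{2D+4}$.

\begin{proof}[Proof of Theorem \ref{th:vectors}]
(i) If $m\gg n^{1/(D+2)}$, then \eqref{eq:sphere} and Proposition \ref{prop:upper} give $\|\tau\|_\pi\leq\kappa_D+o(1)$ with high probability. If $m\to\infty$ and $m\ll n^{1/D}$, write $\tau=XX'^{\,t}$ and take $A$ as in the proof of Theorem \ref{th:lower}. By Lemma \ref{lem:linear}(ii),
\[ \langle A,\tau\rangle=\big\langle F^tX/n,\ \Lambda F'^{\,t}X'/n\big\rangle\longrightarrow c_1=\kappa_D \]
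in probability. Hence $\|\tau\|_\pi\geq\kappa_D-o(1)$ with high probability. When $m\to\infty$ and $m=n^{o(1)}$, this holds for every $D$, and the limit is $K_G$.

(ii) The upper bound follows from Proposition \ref{prop:upper}, as $n^{1-\theta(D+2)}\to0$. For the lower bound, use (i) with $m=\lfloor n^{\theta'}\rfloor$ and $\theta<\theta'<1/D$. Since $\P(|\langle u,v\rangle|>t)\leq2e^{-mt^2/2}$, all entries are bounded by $n^{-\theta/2}$ with high probability.
\end{proof}

\subsection{Correlations from shared random unit vectors}

The diagonal of $\tau_\eta$ is not small, so a local model has to reproduce it. This is the role of the coordinate $b_*$.

\begin{proposition}\label{prop:same}
Fix $0\leq\eta\leq1$. If $n^{1/(D+2)}\ll m\ll n^{1/D}$, then $\|\tau_\eta\|_\pi\to\lambda_D(\eta)$ in probability.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:round}, with $v_i=u_i$, to the second vector in \eqref{eq:primal}. We obtain $\tau_\eta/\lambda_D(\eta)=M+R$, where $M\in\cC$, $R_{i,i}=0$ and $|R_{i,j}|\leq|\langle u_i,u_j\rangle|^{D+2}$. By \eqref{eq:rows} and the remark after \eqref{eq:sphere}, $\|R\|_\pi\to0$ in probability.

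Conversely, choose $c$ with $\omega(c)\leq1$ and $\eta c_1+c_*=\lambda_D(\eta)$, and write $\tau_\eta=\eta XX^t+(1-\eta)I$. Then
\[ \langle\widetilde A,\tau_\eta\rangle=\eta\,\big\langle F^tX/n,\Lambda F^tX/n\big\rangle+\frac{1-\eta}{n^2}\Tr(F\Lambda F^t)+c_*. \]
The first term tends to $\eta c_1$ by Lemma \ref{lem:linear}(ii). The second tends to $0$, because $\E\|F\|_2^2=nN\ll n^2$. Proposition \ref{prop:bell} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:same}(i)]
Let $a\approx0.25573$ be the solution in $(0,1)$ of
\[ \frac2\pi e^{-a^2}=1-2\,\P(|\xi|\leq a), \]
where $\xi$ is a standard Gaussian variable. Call this common value $\beta$, so that $K_{DR}=1/\beta$. Davie and Reeds proved that $\|\Pi_1-tI\|_{L^\infty\to L^1}\leq(1-t)\beta$ in every dimension, for $t=\sqrt{2/\pi}\,ae^{-a^2/2}\approx0.197$ (see \cite[Lemma 4.3]{JM}). By \eqref{eq:dual}, $\lambda_1(1)\geq1/\beta$.

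For the converse we use their extremizers. On $\R$, let $f=g=\sign$ outside $[-a,a]$. Inside this interval, let $f=-g$ be an odd sign function with $\E\,\xi f(\xi)\mathbf1_{|\xi|\leq a}=0$. This strategy has $b_1=b_*=\beta$, so $\lambda_1(1)\leq1/\beta$. Now apply Proposition \ref{prop:same} with $D=1$.
\end{proof}

\subsection{An infinite sequence of non-locality thresholds}

We begin with the numbers $\eta_D$. The Hahn--Banach theorem, applied to \eqref{eq:eta}, provides a function $f_D:\R\to[-1,1]$ such that
\begin{equation}\label{eq:HB}
\E\big[(f_D(\xi)-\sqrt{\eta_D}\,\xi)P(\xi)\big]=0\quad\text{whenever }\deg P\leq D.
\end{equation}
We write $h_\ell$ for the orthonormal Hermite polynomials in one variable.

\begin{proof}[Proof of Theorem \ref{th:same}(iii)]
Clearly $\eta_1=2/\pi$ and $\eta_{D+2}\leq\eta_D$. Suppose that $\sqrt{\eta_{D+2}}=\sqrt{\eta_D}=a$, and let $P$ attain the minimum in \eqref{eq:eta} for $D$. Then $\E f_{D+2}P=a=\E|P|$, so $f_{D+2}=\sign P$ almost everywhere. The function $f_{D+2}(x)-ax$ thus has the sign of $P(x)$ for $|x|<1/a$, and the sign of $-x$ for $|x|>1/a$. It changes sign at most $D+2$ times. Its product with a suitable polynomial of degree at most $D+2$ is therefore positive almost everywhere, which contradicts \eqref{eq:HB}.

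For the asymptotics, note that $\eta_D^{-1/2}$ is the maximum of $\E\,\xi P(\xi)/\E|P(\xi)|$. Over squares $P=q^2$ with $\deg q\leq(D-1)/2$, the maximum is the largest zero of $h_{(D+1)/2}$, which is $(1+o(1))\sqrt{2D}$ \cite{Sze}.

In the other direction, expand $\Psi(x)=P(x)e^{-x^2/2}$ in the Hermite functions $\psi_0,\ldots,\psi_D$, which are orthonormal in $L^2(dx)$. They satisfy $|\psi_j|\leq1$ \cite{Ind}, so each coefficient is at most $\int|\Psi|$ in absolute value. They also satisfy $\psi_j''=(x^2-2j-1)\psi_j$. With $x_0=\sqrt{2D+2}$, the maximum principle gives $|\psi_j(x)|\leq e^{-(|x|-x_0)}$ for $|x|\geq x_0$. Splitting the integral at $L=x_0+2\log D$, we obtain
\[ \int|x\Psi|\leq\left(L+\frac{2(D+1)(L+1)}{D^2}\right)\int|\Psi|=(1+o(1))\sqrt{2D}\int|\Psi|.\qedhere \]
\end{proof}

For instance, let $z\approx0.3918$ solve $(1-z)e^{-z/2}=1/2$. Then $\sign(x^3-zx)$ is orthogonal to $h_3$, so a multiple of $x^3-zx$ is optimal for $D=3$. This gives $\eta_3=\frac2\pi\big(\frac z{1-z}\big)^2\approx0.264$.

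Proposition \ref{prop:same} alone cannot show that $\tau_\eta$ is classical, because $\|\tau_\eta\|_\pi\geq1$ always. An exact local model requires a bound on the error in operator norm.

We recall some facts on spherical harmonics \cite[Chapter 2]{AH}. Let $N_\ell$ be the dimension of the space of harmonics of degree $\ell$ on $S^{m-1}$. It is non-decreasing in $\ell$, and $N_\ell\sim m^\ell/\ell!$ as $m\to\infty$. Let $Q_\ell$ be the corresponding Gegenbauer polynomial, normalized by $Q_\ell(1)=1$. Then $|Q_\ell|\leq1$ on $[-1,1]$, the kernel $Q_\ell(\langle u,v\rangle)$ is positive semidefinite, and for $w$ uniform in $S^{m-1}$,
\begin{equation}\label{eq:funk}
\E_w\,Q_\ell(\langle u,w\rangle)Q_{\ell'}(\langle v,w\rangle)=\mathbf1_{\ell=\ell'}\,Q_\ell(\langle u,v\rangle)/N_\ell.
\end{equation}
The law $\nu_m$ of $\sqrt m\langle u,w\rangle$ converges to the standard Gaussian law with all its moments. So on polynomials of bounded degree, each norm $L^p(\nu_m)$ with $p<\infty$ converges to the Gaussian one, uniformly on bounded sets.

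Estimates like the next one appear in \cite{GMMM}. We prove the version that we need.

\begin{lemma}\label{lem:kernel}
Let $r=\sum_{\ell\geq D+2}\alpha_\ell Q_\ell$, where the $\alpha_\ell\geq0$ may depend on $m$ and $\sum\alpha_\ell\leq1$. Let $R_{i,j}=r(\langle u_i,u_j\rangle)$ for $i\neq j$, and $R_{i,i}=0$. If $n\log n\ll m^{D+2}$, then $\E\|R\|_\infty^2\to0$.
\end{lemma}

\begin{proof}
We first claim that $\E Q_\ell(\langle u_1,u_2\rangle)^4\leq Cm^{-2D-4}$ for all $\ell\geq D+2$. For $\ell\geq2D+4$, bound the fourth moment by the second, which is $1/N_\ell$. For the other values of $\ell$, use the uniform equivalence of $L^4(\nu_m)$ and $L^2(\nu_m)$ on polynomials of bounded degree. By Minkowski's inequality and Lemma \ref{lem:rows},
\begin{equation}\label{eq:Rrows}
\E\max_i\sum_jR_{i,j}^2\leq Cn/m^{D+2}.
\end{equation}

For $S\subset\{1,\ldots,n\}$, let $R^S$ be obtained from $R$ by setting to zero the entries outside $S\times S^c$. The average of $R^S$ over all $S$ is $R/4$, so $\E\|R\|_\infty^2\leq16\max_S\E\|R^S\|_\infty^2$. Fix $S$ and condition on $(u_j)_{j\notin S}$. The rows $y_i=(R_{i,j})_{j\notin S}$, $i\in S$, are then independent. By \eqref{eq:funk}, their conditional second moment is
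\[ \sum_\ell\frac{\alpha_\ell^2}{N_\ell}\big(Q_\ell(\langle u_j,u_{j'}\rangle)\big)_{j,j'\notin S}\ \preceq\ \frac1{N_{D+2}}\big(r(\langle u_j,u_{j'}\rangle)\big)_{j,j'\notin S}. \]
The right-hand side has norm at most $(1+\|R\|_\infty)/N_{D+2}$. Now, independent positive semidefinite random matrices $Y_i$ of size at most $n$ satisfy \cite[Theorem 5.1]{Tro}
\[ \E\Big\|\sum_iY_i\Big\|_\infty\leq2\Big\|\sum_i\E Y_i\Big\|_\infty+C\log n\ \E\max_i\|Y_i\|_\infty. \]
Apply this conditionally to $Y_i=y_iy_i^t$, take expectations and use \eqref{eq:Rrows}. We get
\[ \E\|R\|_\infty^2\leq\frac{Cn}{m^{D+2}}\big(1+\E\|R\|_\infty+\log n\big). \]
Since $\E\|R\|_\infty\leq1+\E\|R\|_\infty^2<\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:same}(ii)]
\emph{Above the threshold.} By Proposition \ref{prop:same}, it suffices to show that $\lambda_D(\eta)\leq1$ implies $\eta\leq\eta_D$. If $\lambda_D(\eta)\leq1$, then by \eqref{eq:primal} there are mixtures of strategies whose average vectors tend to $(\eta,0,\ldots,0;1)$. Every strategy satisfies
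\[ \big|b_\ell-\|\Pi_\ell f\|^2\big|\leq\|f-g\|\leq\sqrt{2-2b_*}. \]
So the average of $\|\Pi_1f\|^2$ tends to $\eta$, and that of $\|\Pi_\ell f\|^2$ tends to $0$ for $3\leq\ell\leq D$.

A minimizer in \eqref{eq:eta} can be taken odd, say $P=h_1+a_3h_3+\cdots+a_Dh_D$. Write $\Pi_1f=\|\Pi_1f\|L$ as before. Since $h_\ell(L)$ is a unit vector in the range of $\Pi_\ell$,
\[ \|\Pi_1f\|\leq\langle f,P(L)\rangle+\sum_{\ell\geq3}|a_\ell|\,\|\Pi_\ell f\|\leq\sqrt{\eta_D}+\sum_{\ell\geq3}|a_\ell|\,\|\Pi_\ell f\|. \]
Taking quadratic means over the mixtures and passing to the limit gives $\eta\leq\eta_D$.

\emph{Below the threshold.} Fix $\eta<\eta'<\eta_D$. For large $m$, every $P$ of degree at most $D$ satisfies $\sqrt{\eta'}\,|\int xP\,d\nu_m|\leq\int|P|\,d\nu_m$. By the Hahn--Banach theorem, there is $f:\R\to[-1,1]$ such that $f-\sqrt{\eta'}x$ is orthogonal in $L^2(\nu_m)$ to all these polynomials. Replacing $f$ by its odd part, we get orthogonality up to degree $D+1$. Hence
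\[ f(\sqrt m\,t)=\sqrt{\eta'}\sqrt m\,t+\sum_{\ell\geq D+2}\hat f_\ell\sqrt{N_\ell}\,Q_\ell(t),\qquad\sum_\ell\hat f_\ell^{\,2}\leq1. \]
Keep the $u_i$ fixed. Draw $w$ uniformly in $S^{m-1}$, and then independent signs $x_i$ with means $f(\sqrt m\langle u_i,w\rangle)$. By \eqref{eq:funk}, the classical matrix $\E\,xx^t$ equals $\tau_{\eta'}+R$, where $R$ is as in Lemma \ref{lem:kernel} with $\alpha_\ell=\hat f_\ell^{\,2}$. With $t=\eta/\eta'$, we have
\[ \tau_\eta=t(\tau_{\eta'}+R)+(1-t)(I+H),\qquad H=-\frac t{1-t}R. \]
It remains to show that $I+H\in\cC$. The matrix $H$ is symmetric with zero diagonal, and $\|H\|_\infty\leq1/2$ with high probability. Let $H'_{i,j}=\sin(\pi H_{i,j}/2)$. The operator norm is submultiplicative for the entrywise product, so $\|H'\|_\infty\leq\sinh(\pi/4)<1$. Thus $I+H'$ is a Gram matrix of unit vectors. Applying $\frac2\pi\arcsin$ entrywise gives $I+H\in\cC$.
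\end{proof}

\end{document}
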